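\documentclass{article}
\usepackage{times,amsmath,amssymb,fullpage}

\title{Minimax Rates For High-Dimensional Mode Clustering\\ With and Without Marginal Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\let\hat\widehat
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathsf{c}}
\newcommand{\dd}{\mathsf{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\bf Proof.}}{$\Box$}

\begin{document}
\maketitle

\begin{abstract}
We study mode clustering when only $s$ of $d$ features are relevant. Azizyan, Singh and Wasserman (2014) bounded the clustering risk by $(\log n)^{-\beta}$, where $\beta$ is a margin exponent, assuming that every relevant feature has a multimodal marginal. For every $\beta>1$ we obtain the rate $(\log n/n)^\rho$, where
$\rho=\max\{\frac{3}{s+3},\frac{3(\beta-1)}{(s+2)\beta}\}$.
This rate is minimax, logarithm included. At $\beta=1$ no uniform rate exists. We then replace the marginal assumption by a condition on the irrelevant features, and obtain the same rate with $\log(nd)$ in place of $\log n$. A further lower bound shows that some such price in $d$ must be paid.
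\end{abstract}

\section{Introduction}

Azizyan, Singh and Wasserman (2014), henceforth ASW, cluster high-dimensional data by keeping the features that look multimodal and running mean shift on them. If the mass within distance $\delta$ of the cluster boundaries is $O(\delta^\beta)$, their main theorem bounds the risk by a multiple of $(\log n)^{-\beta}$. They ask whether this bound can be improved. They also ask whether their marginal signature assumption, that each relevant feature is multimodal by itself, can be relaxed.

We answer both questions. Our method also has two steps:
\begin{enumerate}
\item A screening step, which can examine groups of features jointly.
\item A clustering step, which compares counts in cubes of two sizes and never estimates a gradient.
\end{enumerate}

{\em Contributions.}
We determine the minimax risk under the assumptions of ASW for every $\beta\geq1$. It is of constant order at $\beta=1$. For $\beta>1$ it is $(\log n/n)^{\rho(\beta,s)}$, where
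\begin{equation}\label{eq::rho}
\rho(\beta,s)=\frac{3}{s+3}\ \ {\rm if}\ 1<\beta\leq s+3,
\qquad
\rho(\beta,s)=\frac{3(\beta-1)}{(s+2)\beta}\ \ {\rm if}\ \beta>s+3.
\end{equation}
Without a marginal signature, and with no lower bound on the strength of any feature, we obtain $(\log(nd)/n)^{\rho(\beta,s)}$. This is minimax when $d$ is polynomial in $n$. We also recover the relevant features exactly without a marginal signature, for all $\beta\geq1$.

{\em Related Work.}
The closest result is Theorem 6 of Azizyan, Chen, Singh and Wasserman (2015). If the density $f$ of the $s$ features is negligible on the boundaries and $P(f<t)\leq t^\gamma$, it gives the rate $(\log n/n)^{\gamma/(s+5)}$. Our assumptions guarantee only $\gamma=1$. Chen, Genovese and Wasserman (2017) obtain $(\log n/n)^{2/(s+6)}$ under a curvature condition on the boundaries. Zhang and Chen (2026) bound the error of a density peak method in terms of the gradient error under a related condition. These two results allow overlapping clusters, so their assumptions differ from ours. Wang, Lu and Rinaldo (2019) resolve the cluster tree of a $C^3$ density up to level differences $(\log n/n)^{3/(s+6)}$. None of these papers selects features or gives a lower bound under the margin condition. Guarantees for feature selection usually rest on marginal tests (Chan and Hall 2010) or on Gaussian mixtures (Jin and Wang 2016; Verzelen and Arias-Castro 2017).

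We borrow several ideas. Linking well-populated neighborhoods is the basis of DBSCAN (Ester et al.\ 1996) and of robust single linkage, which Chaudhuri and Dasgupta (2010) analyze with relative deviation inequalities. Auray, Klutchnikoff and Rouvi\`ere (2015) tune a linkage radius by counting components. Patschkowski and Rohde (2016) exploit the small variance of estimators in low-density regions. Splitting points according to whether a nonnegative function or its second derivative dominates goes back to Fefferman and Phong (1978). Our third screening rule follows Goldenshluger and Lepski (2011), and the lower bounds use Le Cam's method with mixtures.

{\em Notation:}
The data $X_1,\ldots,X_n\in[0,1]^d$, $n\geq2$, are iid from $P$, and $\hat P$ is their empirical measure. For a set $U$ of features, $p_U$ is the marginal density and $\hat P_U$ the marginal empirical measure. We identify densities with measures. Distances are in the sup norm. A box is a product of closed intervals, and $Q(x,\ell)$ is the closed cube with center $x$ and half-side $\ell$. For a measure $\mu$ on $\mathbb{R}^r$, its average density on this cube is
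$$
\mu[x,\ell]=\mu(Q(x,\ell))/(2\ell)^r .
$$
A density of zero variables is the constant 1. Outside the appendix, $c,C$ are positive constants depending only on the parameters $s,B,\kappa$ introduced below, while $c',C'$ may also depend on $K,A,b,\beta$.

\section{Mode Clustering}

Fix $B\geq1$. Let ${\cal F}_r$ be the set of $C^3$ densities on $\mathbb{R}^r$ that vanish outside $[0,1]^r$ and whose partial derivatives of orders $0$ to $3$ are bounded by $B$. Marginals of such densities are of the same type. Let ${\cal U}_r$ consist of those $u\in{\cal F}_r$ that have exactly one local maximizer in $\{u>0\}$ and have unimodal one-dimensional marginals.

Suppose that the critical points of $g\in{\cal F}_r$ in $\{g>0\}$ are non-degenerate. Its local maximizers in this set are its {\em modes} $m_j$. The cluster ${\cal C}_j$ is the set of starting points from which the solution of $\dot x=\nabla g(x)$ converges to $m_j$. The clusters are disjoint and open. By the stable manifold theorem they cover $\{g>0\}$ up to a null set (Arias-Castro and Qiao 2022, Lemmas 2.1 and 2.2). The {\em cluster function} of $g$ equals 1 on pairs from a common cluster and 0 on other pairs. We compare cluster functions by
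$$
L(\cl_1,\cl_2)=\binom n2^{-1}\,\#\{i<j:\ \cl_1(X_i,X_j)\neq\cl_2(X_i,X_j)\}.
$$
The loss of an estimate $\hat\cl$ of the true cluster function $\cl$ is $L=L(\hat\cl,\cl)$.

We will often use the following fact. If a component $D$ of $\{g>0\}$ contains only one local maximizer, then $D\cap\{g\geq t\}$ is connected for all $t>0$. Indeed, this set is compact, and a split into two nonempty compact parts would give a local maximizer in each. In particular, members of ${\cal U}_r$ have connected upper level sets.

\section{The Method}

The method has one tuning constant $K$. Given a bandwidth $h$, call a point $x$ {\em $(\tau,\lambda)$-solid} for a measure $\mu$ if
$$
\mu[x,h]\geq\tau h^3\qquad{\rm and}\qquad\mu[x,h]\geq\lambda\,\mu[x,Kh].
$$
The second inequality fails at the bottom of a narrow valley, even if the valley contains many observations.

\noindent\rule{\textwidth}{0.6mm}
\begin{enumerate}
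\item (Screening) Choose a set $R$ of features and a level $\eps$ by one of the rules below. Put $h=\eps^{1/(|R|+3)}$.
\item (Clustering)
\begin{enumerate}
\item Let $G_0$ be the union of the cubes $Q(x,h)$ over all $x$ that are $(K^4,1/K)$-solid for $\hat P_R$. The {\em cores} are the connected components of $G_0$ with empirical mass at least $h$.
\item For $\delta>0$, let $G_\delta$ be the union of $G_0$ and all cubes $Q(x,\delta)$ with $\hat P_R(Q(x,\delta))\geq K^4\eps$. These sets increase with $\delta$.
\item Let $\hat\delta$ be the largest $\delta\in\{0\}\cup\{1,\frac12,\frac14,\ldots\}$ for which no component of $G_\delta$ contains two cores.
\end{enumerate}
\item Output $R$ and the function $\hat\cl$ that equals 1 when the $R$-coordinates of two observations lie in a common component of $G_{\hat\delta}$.
\end{enumerate}
\noindent\rule{\textwidth}{0.6mm}

\subsection{The Screening Rules}

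{\bf Rule I (marginal dip).}
The dip of a distribution is the Kolmogorov distance from it to the unimodal distributions (Hartigan and Hartigan 1985). Keep the features whose empirical dip exceeds $\sqrt{\log(2nd)/(2n)}$, and put $\eps=\log(n|R|)/n$. This is the screening of ASW with an explicit threshold. If $R$ is empty, output a single cluster.

{\bf Rule II (joint dip).}
Put $\eps=\log(nd)/n$. For $\kappa\geq1$ define
$$
\dd_\kappa(\mu,\nu)=\sup_{{\rm boxes}\ Q}\max\Bigl\{\sqrt{\mu(Q)}-\sqrt{\kappa\nu(Q)},\ \sqrt{\nu(Q)}-\sqrt{\kappa\mu(Q)}\Bigr\}.
$$
Among sets $T$ of size $s$, let $R$ minimize
$$
{\rm JD}(T)=\max_{|U|=s}\ \inf_{u\in{\cal U}_{|U\setminus T|}}\dd_\kappa\bigl(\hat P_U,\ \hat P_{U\cap T}\otimes u\bigr).
$$
This statistic is small when the features outside $T$ contribute only a unimodal factor.

{\bf Rule III (comparison).}
Put $\eps=\log(nd)/n$. Let $\hat\cl_T$ be the output of the clustering step run on the features $T$. Among sets $T$ of size $s$, let $R$ minimize $\max_{|U|=s}L(\hat\cl_T,\hat\cl_{T\cup U})$.

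\subsection{Bandwidth Selection}

The bandwidth $h$ is the scale at which a cube of density $h^3$ holds about $n\eps$ observations. The second bandwidth $\hat\delta$ is chosen by the data. Any $K\geq K_0(s,B,\kappa)$ will do. Thus the method needs neither $\beta$ nor the number of clusters.

\section{Theory}

\subsection{Assumptions}

Let $S$ be a set of $s$ features and let $f=p_S$. We follow the numbering of ASW.

\noindent{\bf (A1) (Smoothness)} $f\in{\cal F}_s$.

\noindent{\bf (A2) (Modes)} The critical points of $f$ in $\{f>0\}$ are non-degenerate. There are finitely many modes $m_1,\ldots,m_k$, and $f(m_j)\geq b>0$ for all $j$.

\noindent{\bf (A3) (Sparsity)} The target $\cl$ is the cluster function of $f$, applied to the coordinates in $S$.

\noindent{\bf (A4) (Marginal Signature)} ${\rm Dip}(p_j)>\sqrt{2\log(2nd)/n}$ for $j\in S$, and $p_j$ is unimodal for $j\notin S$.

\noindent{\bf (A5) (Margin)} Let $\Omega_\delta$ be the set of points within distance $\delta$ of two different clusters of $f$. Then $f(\Omega_\delta)\leq A\delta^\beta$ for all $\delta>0$, where $1\leq\beta<\infty$.

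\medskip
Either of the next two conditions can take the place of (A4).

\noindent{\bf (B1) (Bounded Dependence)} For each $V\subset S^c$ with $|V|\leq s$ there is $q_V\in{\cal U}_{|V|}$ such that
$\kappa^{-1}f\otimes q_V\leq p_{S\cup V}\leq\kappa\,f\otimes q_V$.

\noindent{\bf (B2) (Stable Sparsity)} For each $V\supset S$ with $|V|\leq2s$, the density $p_V$ satisfies (A1) and (A2) in dimension $|V|$, and its cluster function equals $\cl$ almost surely.

\subsection{Discussion of the Assumptions}

Conditions (A1)--(A5) ask no more than ASW use. Non-degeneracy can only be required on $\{f>0\}$, since $f$ is smooth with compact support. Their curvature bound at the modes, with $f\geq0$ and Taylor's theorem, gives our lower bound on $f(m_j)$. Their proof takes the clusters of $f$ as the target and treats irrelevant marginals as unimodal; we have made both explicit. Their margin is a neighborhood of all of $\bigcup_j\partial{\cal C}_j$, so their version of (A5) implies ours.

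Condition (B1) with $\kappa=1$ says that the irrelevant features are independent of the relevant ones and have smooth unimodal marginals of order up to $s$. They may depend on each other. With $\kappa>1$ they may also be multimodal and depend on the relevant features. Condition (B2) puts no bound on the dependence. It says that adding a few irrelevant features does not change the clusters.

For exact selection we use the {\em joint signature}
$$
\Delta=\min_{I\subsetneq S}\ \inf_{u\in{\cal U}_{s-|I|}}\dd_1(f,\ p_I\otimes u).
$$

\subsection{Main Result}

\begin{theorem}\label{thm::main}
Assume (A1)--(A3) and (A5), and fix $K\geq K_0(s,B,\kappa)$. In parts 1--3 let $\beta>1$, and let $\rho$ be as in (\ref{eq::rho}).
\begin{enumerate}
\item (Marginal signature.) Under (A4), Rule I gives
$$\mathbb{E}[L]\leq C'\left(\frac{\log n}{n}\right)^{\rho(\beta,s)}.$$
\item (No signature.) Under (B1), Rule II gives
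$$\mathbb{E}[L]\leq C'\left(\frac{\log(nd)}{n}\right)^{\rho(\beta,s)}.$$
\item (No signature, unrestricted dependence.) Under (B2), Rule III gives
$\mathbb{E}[L]\leq C'(\log(nd)/n)^{\rho(\beta,2s)}$.
\item (Exact selection, any $\beta\geq1$.) Under (B1) with $\kappa=1$, Rule II gives $\mathbb{P}(R=S)\geq1-1/n$ whenever $\Delta>C\sqrt{\log(nd)/n}$. Moreover $\Delta\geq\frac12\min_{j\in S}{\rm Dip}(p_j)$, and $\Delta>0$ unless $\cl$ is almost surely a function of a proper subset of the features in $S$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm::lower}
Fix $s$ and $\beta$. Let $A,B$ be large enough and $b$ small enough. Let ${\cal R}=\inf_{\hat\cl}\sup_P\mathbb{E}[L]$, where $P$ ranges over the distributions satisfying (A1)--(A3), (A5) and (B1) with $\kappa=1$, for some $S$ of size $s$. The following hold for all large $n$ and all $d\geq s$.
\begin{enumerate}
\item If $\beta>1$ then ${\cal R}\geq c'(\log n/n)^{\rho(\beta,s)}$.
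\item If $\beta=1$ then ${\cal R}\geq c'$.
\item If $s\geq2$, $1<\beta\leq s+2$ and $\log d\leq n$, then
${\cal R}\geq c'\left(\frac{\log d}{n\log n}\right)^{\rho(\beta,s)}$.
\end{enumerate}
All three bounds hold for the stronger margin condition of ASW. The first two hold even if $S$ is known. They also hold when (A4) is imposed, provided that $\log(2nd)\leq n/300$.
\end{theorem}

Part 1 of Theorem \ref{thm::main} is therefore minimax. Part 2 is minimax for polynomial $d$. For larger $d$ it is within a factor $(\log n)^{\rho}$ of minimax when $s\geq2$ and $\beta\leq s+2$. This shows what a marginal signature buys: without it, $\log d$ enters the risk with the nonparametric exponent. Part 4 shows that, for every fixed $f$ with no redundant feature, $n\geq C\Delta^{-2}\log(nd)$ observations identify $S$. Any guarantee for known $S$, including those for mode locations and for $\beta=1$, then carries over outside an event of probability $1/n$.

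The exponent stays below $3/(s+2)$ however large $\beta$ is. The reason is that a wide region of density $t$ can be attached to its mode by a tube of width $t^{1/3}$, and must be misassigned if that tube cannot be traced. In particular, the rate $n^{-v}$ that ASW state for $\beta$ growing with $n$ cannot hold uniformly when $s\geq2$ and $v>3/(s+2)$. This remark and Theorem \ref{thm::lower} are proved in the appendix.

\section{Proofs}

\subsection{Screening}

Let $\eps=\log(nd)/n$. We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). If a class ${\cal A}$ picks out at most $N$ subsets of any $2n$ points, then with probability at least $1-\alpha$,
$$
|\hat P(E)-P(E)|\leq2\sqrt{\max\{\hat P(E),P(E)\}\log(8N/\alpha)/n}\qquad\mbox{for all }E\in{\cal A}.
$$
Let ${\cal A}$ consist of the boxes that constrain at most $2s$ features, together with the exceptional sets ${\cal N}_T,{\cal N}'_T$ defined in Section \ref{sec::mainproof} for each possible feature set $T$. The latter are nonrandom and number at most $2d^{2s}$. Thus $N\leq(d(2n+1)^2)^{2s}+2d^{2s}$. Hence, on an event ${\cal E}$ of probability at least $1-1/n$,
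\begin{equation}\label{eq::vc}
\Bigl|\sqrt{\hat P(E)}-\sqrt{P(E)}\Bigr|\leq C\sqrt\eps\qquad\mbox{for all }E\in{\cal A}.
\end{equation}

\begin{lemma}[Screening Property]\label{lemma::screen}
Assume (B1), let $R$ come from Rule II, and put $I=R\cap S$. On ${\cal E}$ there is $u\in{\cal U}_{s-|I|}$ with $\dd_\kappa(f,p_I\otimes u)\leq C\sqrt\eps$.
\end{lemma}

\begin{proof}
Boxes factorize and $u$ gives each box mass at most 1. So by (\ref{eq::vc}), replacing empirical by true marginals changes each $\dd_\kappa$ in the definition of JD by at most $C\sqrt\eps$. Integrating (B1) gives $\dd_\kappa(p_U,p_{U\cap S}\otimes q_{U\setminus S})=0$ for every $U$. Hence ${\rm JD}(R)\leq{\rm JD}(S)\leq C\sqrt\eps$. Now take $U=S$ in ${\rm JD}(R)$.
\end{proof}

\begin{lemma}[The Joint Signature]\label{lemma::signature}
Under (A1)--(A3), $\Delta\geq\frac12\min_{j\in S}{\rm Dip}(p_j)$. If $\Delta=0$, then $\cl$ is almost surely a function of the features in some $I\subsetneq S$.
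\end{lemma}

\begin{proof}
Let $j\in S\setminus I$. The distribution functions of $p_j$ and of the corresponding marginal of $u$ are the masses given to a common box by $f$ and $p_I\otimes u$. That marginal of $u$ is unimodal, and $|x-y|\leq2|\sqrt x-\sqrt y|$ on $[0,1]$. This proves the first claim.

Let $\Delta=0$. By Arzel\`a--Ascoli, $f=p_I\otimes u$ for some $I\subsetneq S$, where $u=p_{S\setminus I}$ is a uniform limit of densities $u_i\in{\cal U}_{s-|I|}$. Each set $\{u\geq t\}$, $t>0$, is connected. Otherwise it is covered by two disjoint open sets that both meet it, and $u\leq t-3\eta$ outside them for some $\eta>0$. These sets would disconnect $\{u_i\geq t-\eta\}$ for large $i$.

If $(a,w)$ is a mode of $f$, then $w$ is a strict local maximizer of $u$. It is thus isolated in the connected set $\{u\geq u(w)\}$, so it is the unique global maximizer. Hence all modes agree outside $I$. On $\{f>0\}$ the flow of $f$ is a time change of the flow of $\log f=\log p_I+\log u$. The $I$-coordinates of the destination therefore depend only on the $I$-coordinates of the starting point.
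\end{proof}

\subsection{Cluster Separation and Connectivity}

We first show that low noise separates the clusters by zeros of the density.

\begin{lemma}\label{lemma::components}
Assume (A1), (A2) and (A5) with $\beta>1$. Then $\{f>0\}$ has exactly $k$ components $D_1,\ldots,D_k$, where ${\cal C}_j\subset D_j$ and $D_j\setminus{\cal C}_j$ is null.
\end{lemma}

\begin{proof}
Each component contains a mode and is invariant under the flow. Suppose that one contains two modes. It is connected and covered by the finitely many closed sets $\overline{\cal C}_j$, so it contains a point of $\overline{\cal C}_j\cap\overline{\cal C}_l$ with $j\neq l$. Take a ball around this point on which $f$ is bounded away from 0. Inside it choose a small ball $O\subset{\cal C}_j$ with a translate $O+v\subset{\cal C}_l$. By connectedness again, each segment $[y,y+v]$ with $y\in O$ contains a point lying in two closures. For small $\delta$ the segment thus meets $\Omega_\delta$ in length at least $\delta$. By Fubini's theorem $\liminf_{\delta\to0}f(\Omega_\delta)/\delta>0$, which contradicts $\beta>1$.
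\end{proof}

In the next two lemmas, $g\geq0$ is a $C^3$ function on $\mathbb{R}^r$, $1\leq r\leq s$. It vanishes outside $[0,1]^r$, and its partial derivatives of orders $0$ to $3$ are bounded by $B^2$. This allows products of two of our densities.

\begin{lemma}[Local Averages]\label{lemma::local}
\begin{enumerate}
\item[(a)] For $y\in Q(x,\ell)$, we have $g(y)+\ell^2\|\nabla^2g(y)\|\leq C(g[x,\ell]+\ell^3)$.
\item[(b)] If $g$ has a zero in $Q(x,h)$, then $g[x,h]\leq C(K^{-2}g[x,Kh]+Kh^3)$.
\item[(c)] Let $0<t\leq\delta^3$. If $x$ lies in a connected set $E\subset\{g\geq t\}$ that is not contained in $Q(x,\delta)$, then $g(Q(x,\delta))\geq c\,\delta\,t^{(r+2)/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g_2$ be the quadratic Taylor polynomial of $g$ at $x$. On the cube, $|g-g_2|\leq C\ell^3$ and $\|\nabla^2g-\nabla^2g_2\|\leq C\ell$. Since $g\geq0$, the average of $|g_2|$ is at most $g[x,\ell]+C\ell^3$. Rescale to $Q(0,1)$ and use the equivalence of norms on quadratic polynomials.

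(b) The gradient vanishes at a zero of $g$. So $g\leq Ch^2\sup_{Q(x,h)}\|\nabla^2g\|$ on $Q(x,h)$. Apply (a) with $\ell=Kh$.

(c) Let $\ell=c_0t^{1/3}$, with $c_0\leq1/2$ so small that (a) gives $g[y,\ell]\geq ct$ for all $y\in E$. By connectedness, $E$ has a point at distance $3i\ell$ from $x$ for every integer $0\leq i\leq\delta/(6\ell)$. The cubes of half-side $\ell$ around these points are disjoint and lie in $Q(x,\delta)$. There are at least $\delta/(6\ell)$ of them, and each has mass at least $ct\ell^r$.
\end{proof}

The next lemma is the key step. An ascent path may follow the floor of a narrow valley, where points are not solid. We replace it by a chain that climbs the valley wall instead.

\begin{lemma}[Solid Chains]\label{lemma::chain}
Let $K\geq C$. There is a set $N(g)$ with $\int_{N(g)}g\leq C'h^3$ and the following property. Each $x\notin N(g)$ is joined to a local maximizer of $g$ by a finite chain $x=x_0,x_1,\ldots$ with steps of length at most $h$, such that every $x_i$ is $(cK^6,c)$-solid for $g$ and $g(x_i)\geq g(x)>0$.
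\end{lemma}

\begin{proof}
Put $\ell=K^2h$, $M=4B^2K^8$ and $\sigma=\max\{0,\partial_1^2g,\ldots,\partial_r^2g\}$. Define
$$
F=\{g\geq\ell^3+\ell^2\sigma\},\qquad N(g)=F^c\cup\{g<Mh^3\}.
$$

{\em Points of $F$ are solid.} For $x\in F$, Lemma \ref{lemma::local}(a) gives $g[x,h]\geq g(x)/C-h^3\geq cg(x)\geq cK^6h^3$. The linear and mixed quadratic Taylor terms average to zero over a cube centered at $x$. Hence $g[x,Kh]\leq g(x)+C(\ell^2\sigma(x)+\ell^3)\leq Cg(x)$.

{\em The chain.} Let $x\notin N(g)$. Let $E$ be the set of points reachable from $x$ by finite chains in $F\cap\{g\geq g(x)\}$ with steps at most $h$. A limit of reachable points is reachable, so $E$ is compact. Let $y$ maximize $g$ on $E$.

Suppose that $g(y)=\ell^3+\ell^2\sigma(y)$. Then $\sigma(y)\geq(M-K^6)K^{-4}h\geq3B^2K^4h$. Move a distance $h$ from $y$ along the coordinate attaining $\sigma(y)$, in a direction where the first derivative is nonnegative. The new point $y'$ satisfies
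$$
g(y')-g(y)\geq\tfrac12\sigma(y)h^2-\tfrac16B^2h^3>B^2K^4h^3\geq\ell^2\bigl(\sigma(y')-\sigma(y)\bigr).
$$
Thus $y'\in E$ and $g(y')>g(y)$, a contradiction. Hence $g(y)>\ell^3+\ell^2\sigma(y)$, and $F$ contains a neighborhood of $y$. Any nearby point with a larger value of $g$ would be in $E$. So $y$ is a local maximizer.

{\em The mass of $N(g)$.} The set $\{g<Mh^3\}$ has mass at most $Mh^3$. On the rest of $N(g)$ we have $g\geq2\ell^3$, and so $g<2\ell^2\partial_i^2g$ for some $i$. Let $\phi$ be the restriction of $g$ to a line in direction $i$, and let $Z=\{\phi<2\ell^2\phi''\}\subset[0,1]$. By Fubini's theorem it suffices to show that $\int_Z\phi\leq C\ell^3$.

For $x\in Z$ put $a=\phi''(x)>0$. Let $J_x$ be the interval with center $x$ and radius $a/(10B^2)\leq1/10$. On its fivefold dilation $5J_x$ we have $a/2\leq\phi''\leq3a/2$. Thus $\phi\leq3\ell^2a$ on $Z\cap5J_x$. For two points $x_1,x_2$ of this set, strong convexity gives
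$$
0\leq\phi\Bigl(\frac{x_1+x_2}{2}\Bigr)\leq3\ell^2a-\frac{a(x_1-x_2)^2}{16},
$$
so $|x_1-x_2|\leq7\ell$. Therefore $\int_{Z\cap5J_x}\phi\leq21\ell^3a=105B^2\ell^3|J_x|$. By the Vitali covering lemma, $Z$ is covered by the dilations of a disjoint family of the $J_x$. That family has total length at most 2, which proves the bound.
\end{proof}

The selected set $R$ need not equal $S$, so we must move between two coordinate systems. Let $h=\eps^{1/(s+3)}$. For measures on $\mathbb{R}^s$, write $\mu\approx\nu$ if
$$
\mu(Q)\leq C(\nu(Q)+\eps)\quad{\rm and}\quad\nu(Q)\leq C(\mu(Q)+\eps)\quad\mbox{for all boxes }Q.
$$
For averages at scales $h$ and $Kh$, the same inequalities hold with $h^3$ in place of $\eps$. Suppose that $x$ is $(\tau,\lambda)$-solid for $\mu$, with $\tau\geq2C$ and $\lambda\leq1$. Then $\nu[x,h]\geq\mu[x,h]/(2C)$ and $\nu[x,Kh]\leq2C\lambda^{-1}\mu[x,h]$. Thus, for such $\tau$ and $\lambda$,
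\begin{equation}\label{eq::approx}
\mu\approx\nu\mbox{ and $x$ is $(\tau,\lambda)$-solid for }\mu\quad\Longrightarrow\quad x\mbox{ is $(c\tau,c\lambda)$-solid for }\nu.
\end{equation}

\begin{lemma}[Change of Features]\label{lemma::transfer}
Let $I\subset S$ and $u,v\in{\cal U}_{s-|I|}$, and let $z^*$ maximize $v$. Suppose that $\mu\approx p_I\otimes u$ and $\nu\approx p_I\otimes v$, and that $Kh\leq c$ and $\delta\leq c$.
\begin{enumerate}
\item[(a)] Let $(a,w)$ be $(\tau,\lambda)$-solid for $\mu$, with $\tau\geq CK^3$ and $\lambda\leq1$. Then $p_I[a,h]\geq c\lambda\,p_I[a,Kh]$, and $(a,z^*)$ is $(c\tau,c\lambda)$-solid for $\nu$.
\item[(b)] For all $(a,w)$, we have $\nu(Q((a,z^*),\delta))\geq c\,\mu(Q((a,w),\delta))-C\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $v$ is a density on the unit cube, $v(z^*)\geq1$. Hence $v\geq v(z^*)/2\geq1/2$ on $Q(z^*,c)$. Together with $u\leq B$, this proves (b).

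For (a), the point $(a,w)$ is $(c\tau,c\lambda)$-solid for $p_I\otimes u$ by (\ref{eq::approx}). Both factors are at most $B$, so $p_I[a,h]$ and $u[w,h]$ are each at least $c\tau h^3$. Lemma \ref{lemma::local}(a) gives $u[w,h]\leq C(u[w,Kh]+K^3h^3)$. As $\tau\geq CK^3$, it follows that $u[w,Kh]\geq c\,u[w,h]$. Dividing
$$
p_I[a,h]\,u[w,h]\geq c\lambda\,p_I[a,Kh]\,u[w,Kh]
$$
by $u[w,h]$ proves the first claim. Both $v[z^*,h]$ and $v[z^*,Kh]$ lie in $[1/2,B]$. So $(a,z^*)$ is $(c\tau,c\lambda)$-solid for $p_I\otimes v$, and (\ref{eq::approx}) finishes the proof.
\end{proof}

\subsection{Proof of Main Theorem}\label{sec::mainproof}

Part 4 follows from Lemmas \ref{lemma::screen} and \ref{lemma::signature}: on ${\cal E}$, if $R\neq S$ then $I\subsetneq S$, and so $\Delta\leq C\sqrt\eps$.

We now prove part 2. Write $\rho=\rho(\beta,s)$, and note that $\rho<1$. Since $L\leq1$, we may work on ${\cal E}$ and assume that $\eps\leq c'$. Let $I$ and $u$ be as in Lemma \ref{lemma::screen}, and put $q=q_{R\setminus S}$ and $g=p_I\otimes q$. By that lemma, (B1) and (\ref{eq::vc}),
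$$
f\approx p_I\otimes u,\qquad\hat P_R\approx g,\qquad p_R\leq\kappa g.
$$
Thus Lemma \ref{lemma::transfer} applies in both directions between $f$ and $\hat P_R$. Write $a,w,z$ for the coordinates in $I$, $S\setminus I$ and $R\setminus I$. Let $w^*$ and $z^*$ maximize $u$ and $q$. If $R=S$, the coordinates $w,z$ are absent and the arguments about them are skipped. Define
$$
\pi(a,z)=(a,w^*),\qquad e_j=((m_j)_I,z^*).
$$

{\em Step 1: no component of $G_0$ contains two of the $e_j$.}
Let $x$ be $(K^4,1/K)$-solid for $\hat P_R$. By Lemma \ref{lemma::transfer}(a), $y=\pi(x)$ is $(cK^4,c/K)$-solid for $f$. If $f$ had a zero in $Q(y,h)$, Lemma \ref{lemma::local}(b) would give
$$
0<f[y,h]\leq C(K^{-1}+K^{-3})f[y,h].
$$
This is false for $K\geq K_0$. Hence $\pi(G_0)\subset\{f>0\}$.

Since $\pi$ is continuous, it remains to check that $\pi(e_j)\in D_j$. Apply $f\approx p_I\otimes u$ to cubes of half-side $h$ and use Lipschitz continuity. This gives $f\leq C(p_I\otimes u+h)$ and $p_I\otimes u\leq C(f+h)$ pointwise. Write $m_j=(a,w)$. Then $u(w)>0$, and $f\geq cb-Ch>0$ on the connected set $\{a\}\times\{u\geq u(w)\}$. This set contains both $m_j$ and $\pi(e_j)$.

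{\em Step 2: most points are linked to the correct $e_j$ in $G_0$.}
Define
$$
{\cal N}_R=\{(a,w)\in N(f)\}\cup\{z\in N(q)\}\cup\{g(a,z)<K^6h^3\}.
$$
This set depends on the data only through $R$. By Lemma \ref{lemma::chain} and $p_R\leq\kappa g$, we have $P({\cal N}_R)\leq C'h^3$. By (\ref{eq::vc}), also $\hat P({\cal N}_R)\leq C'h^3$.

Take $(a,w,z)\notin{\cal N}_R$ with $(a,w)\in D_j$. Let $(a_i,w_i)$ be the chain of Lemma \ref{lemma::chain} for $f$. As in Step 1, $f$ has no zero within distance $h$ of any point of the chain. So the chain stays in $D_j$ and ends at $m_j$. By Lemma \ref{lemma::transfer}(a), each $(a_i,z^*)$ is $(cK^6,c)$-solid for $\hat P_R$, and hence $(K^4,1/K)$-solid. The cubes around these points link $(a,z^*)$ to $e_j$ in $G_0$. The same lemma gives $p_I[a,h]\geq c\,p_I[a,Kh]$.

Next let $z_i$ be the chain for $q$ from $z$ to $z^*$. We have $g(a,z_i)\geq g(a,z)\geq K^6h^3$, so $g[(a,z_i),h]\geq cK^6h^3$ by Lemma \ref{lemma::local}(a). Also $q[z_i,h]\geq c\,q[z_i,Kh]$. Thus $(a,z_i)$ is $(cK^6,c)$-solid for $g$, and by (\ref{eq::approx}) for $\hat P_R$. This links $(a,z)$ to $(a,z^*)$ in $G_0$.

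Each $D_j$ contains a cube $Q(m_j,c')$ on which $f\geq b/2$. By (\ref{eq::vc}), cluster $j$ holds at least a fraction $c'$ of the sample. The component of $G_0$ containing $e_j$ therefore has empirical mass at least $c'-C'h^3\geq h$. Any component containing no $e_j$ has mass at most $C'h^3<h$. So there are exactly $k$ cores, one for each $e_j$. They remain separated in $G_{\hat\delta}$ by construction. Every pair of observations outside ${\cal N}_R$ is thus classified correctly, and
$$
L\leq2\hat P({\cal N}_R)\leq C'\eps^{3/(s+3)}.
$$
This proves part 2 for $\beta\leq s+3$. From now on let $\beta>s+3$.

{\em Step 3: $\hat\delta$ is not too small.}
Let $\delta$ be the largest power of $1/2$ with $A(4\delta)^\beta\leq\eps$, so that $\delta\geq c'\eps^{1/\beta}$. Let $W_j$ be the set of points strictly closer to ${\cal C}_j$ than to every other cluster. These sets are disjoint and open, and $D_j\subset W_j$ by Lemma \ref{lemma::components}.

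Suppose that $\hat P_R(Q(x,\delta))\geq K^4\eps$, and put $Q=Q(\pi(x),\delta)$. Lemma \ref{lemma::transfer}(b) gives $f(Q)\geq(cK^4-C)\eps>\eps$. In particular $Q$ meets a cluster. If a point of $Q$ lay in no $W_j$, it would be within $2\delta$ of two clusters. Then $Q\subset\Omega_{4\delta}$, and (A5) would give $f(Q)\leq\eps$. Hence $\pi(G_\delta)\subset\bigcup_jW_j$. Since $\pi(e_j)\in W_j$, the cores are separated in $G_\delta$. So $\hat\delta\geq\delta$.

{\em Step 4: more points are linked in $G_\delta$.}
Let $t=C_1\eps^\rho$, with a constant $C_1$ chosen below. Then $\delta t^{(s+2)/3}\geq c'C_1^{(s+2)/3}\eps$. Since $\beta>s+3$ we have $\rho>3/\beta$, so $t\leq\min\{\delta^3,b/2\}$ for small $\eps$. Define
$$
{\cal N}'_R=\{f(a,w)<t\}\cup\{g(a,z)<2t\}.
$$
Then $P({\cal N}'_R)\leq(1+2\kappa)t$. Take $(a,w,z)\notin{\cal N}'_R$ with $(a,w)\in D_j$.

The set $E=D_j\cap\{f\geq t\}$ is connected and contains $Q(m_j,c')$, so it fits in no cube of half-side $\delta$. Apply Lemma \ref{lemma::local}(c) and then Lemma \ref{lemma::transfer}(b). For $C_1$ large enough,
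$$
\hat P_R(Q((y_I,z^*),\delta))\geq c\,\delta t^{(s+2)/3}-C\eps\geq K^4\eps\qquad\mbox{for all }y\in E.
$$
The points $(y_I,z^*)$ thus form a connected subset of $G_\delta$ containing $(a,z^*)$ and $e_j$.

The set $E'=\{a\}\times\{q\geq q(z)/2\}$ is connected, lies in $\{g\geq t\}$ and contains $\{a\}\times Q(z^*,c)$. By Lemma \ref{lemma::local}(c) and $\hat P_R\approx g$, the same lower bound holds for the cubes centered in $E'$. Hence $E'\subset G_\delta$, which links $(a,z)$ to $(a,z^*)$.

So $(a,z)$ lies in the component of $e_j$ in $G_{\hat\delta}\supset G_\delta$. It follows that $L\leq2\hat P({\cal N}'_R)\leq C'\eps^\rho$. This completes part 2.

For part 1, recall the inequality $\mathbb{P}(\sup|F_n-F|>t)\leq2e^{-2nt^2}$ for an empirical distribution function (Massart 1990). With probability at least $1-1/n$, all $d$ marginal distribution functions are estimated to within $\sqrt{\log(2nd)/(2n)}$. The dip is 1-Lipschitz in the Kolmogorov distance, so (A4) then gives $R=S$. On this event the output is that of the clustering step run on $S$. Its risk is bounded by part 2 with $d=s$, where (B1) is vacuous.

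For part 3, let $V\supset S$ with $|V|\leq2s$. By (B2), the clusters of $p_V$ correspond one to one with those of $f$, up to null sets. Being open, each projects into the closure of its counterpart. So $p_V$ satisfies (A5) with the same constants. Steps 1--4 are deterministic on ${\cal E}$. Apply them with $V$ in the role of both $R$ and $S$. Since $\rho(\beta,\cdot)$ is decreasing, on ${\cal E}$ we get
$$
L(\hat\cl_V,\cl)\leq\eta:=C'\eps^{\rho(\beta,2s)}\qquad\mbox{for all such }V.
$$
The criterion of Rule III is then at most $2\eta$ at $S$, and hence at $R$. Therefore
$L(\hat\cl_R,\cl)\leq L(\hat\cl_R,\hat\cl_{R\cup S})+L(\hat\cl_{R\cup S},\cl)\leq3\eta$. $\Box$

\section{Example}

We give a distribution with no marginal signature at all. Let
\begin{equation}\label{eq::psi}
\psi(v)=\exp\bigl(-v^2/(1-v^2)\bigr)\ \mbox{ for }|v|<1,\qquad\psi(v)=0\ \mbox{ otherwise}.
\end{equation}
Choose $r_0>0$ such that $\psi$ is concave on $[-2r_0,2r_0]$. Let $U$ and $V$ be independent, with densities proportional to $\psi(u)$ and $v^2\psi(v/r_0)$. Take $U+V$ and $U-V$ as the relevant features, and add $d-2$ independent copies of $U$. Rescale everything to the unit cube.

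The density $f$ vanishes on the diagonal. On each side, $\log f$ has negative definite Hessian wherever $f>0$. So there are two touching clusters, both features are needed to tell them apart, and (A5) holds with $\beta=3$. Each relevant marginal is proportional to $\mathbb{E}\,\psi(y-V)$. This function is even, concave on $[-r_0,r_0]$ and nonincreasing for $y\geq r_0$. Every feature therefore has dip zero, and (A4) fails for every $n$.

By Theorem \ref{thm::main}, Rule II selects the two relevant features with probability at least $1-1/n$ once $n/\log(nd)$ exceeds a constant. Its risk is $O((\log(nd)/n)^{3/5})$. The bound of ASW would be $(\log n)^{-3}$ even if $S$ were given.

\section{Conclusion}

We have found the minimax risk of mode clustering under the margin condition, and shown that a marginal signature is not needed to attain it when $d$ is polynomial in $n$. Some questions remain.
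\begin{enumerate}
\item For super-polynomial $d$, our bounds without (A4) differ by a logarithmic factor when $\beta\leq s+2$. We do not know the sharp dependence on $\log d$ for larger $\beta$.
\item We do not know whether the dimension $2s$ in part 3 of Theorem \ref{thm::main} can be lowered.
\item Rules II and III need $s$ and search over all sets of that size. Rule II also optimizes over a class of densities. We make no claim that they are computationally efficient.
\end{enumerate}

\subsubsection*{References}
{\small

[1] Arias-Castro, E. and Qiao, W. (2022). Clustering by hill-climbing: consistency results. arXiv:2202.09023.

[2] Auray, S., Klutchnikoff, N. and Rouvi\`ere, L. (2015). On clustering procedures and nonparametric mixture estimation. arXiv:1502.01999.

[3] Azizyan, M., Chen, Y.-C., Singh, A. and Wasserman, L. (2015). Risk bounds for mode clustering. arXiv:1505.00482.

[4] Azizyan, M., Singh, A. and Wasserman, L. (2014). Feature selection for high-dimensional clustering. arXiv:1406.2240.

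[5] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\em ESAIM: Probability and Statistics}, 9, 323-375.

[6] Chan, Y. and Hall, P. (2010). Using evidence of mixed populations to select variables for clustering very high-dimensional data. {\em Journal of the American Statistical Association}, 105, 798-809.

[7] Chaudhuri, K. and Dasgupta, S. (2010). Rates of convergence for the cluster tree. NIPS.

[8] Chen, Y.-C., Genovese, C. and Wasserman, L. (2017). Statistical inference using the Morse-Smale complex. {\em Electronic Journal of Statistics}, 11. arXiv:1506.08826.

[9] Ester, M., Kriegel, H.-P., Sander, J. and Xu, X. (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. KDD.

[10] Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. {\em Proceedings of the National Academy of Sciences}, 75, 4673-4674.

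[11] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\em The Annals of Statistics}, 39, 1608-1632.

[12] Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. {\em The Annals of Statistics}, 13, 70-84.

[13] Jin, J. and Wang, W. (2016). Influential features PCA for high dimensional clustering. {\em The Annals of Statistics}, 44, 2323-2359.

[14] Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. {\em The Annals of Probability}, 18, 1269-1283.

[15] Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. {\em The Annals of Statistics}, 44, 255-287.

[16] Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. {\em The Annals of Statistics}, 45, 1920-1950.

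[17] Wang, D., Lu, X. and Rinaldo, A. (2019). DBSCAN: optimal rates for density-based cluster estimation. {\em Journal of Machine Learning Research}, 20, 1-50.

[18] Zhang, Y. and Chen, Y.-C. (2026). Gradient-guided density peak clustering. arXiv:2610.01050.
}

\newpage
\begin{center}{\bf Appendix}\end{center}

We prove Theorem \ref{thm::lower}. Here constants depend only on $s$ and $\beta$, and smooth means $C^\infty$. Write the relevant features as $(x,z)\in[0,1]\times[-\frac12,\frac12]^{s-1}$. The irrelevant features are independent of these and of each other, with density $q\propto\psi(4\,\cdot)$, where $\psi$ is given by (\ref{eq::psi}). Thus (B1) holds with $\kappa=1$. We verify the margin condition for the full $t$-neighborhood of $\bigcup_j\partial{\cal C}_j$. Since $A$ is large, only $t\leq0.01$ matters.

\medskip\noindent{\bf The Base Function.}
Let $\varphi(x)=\psi(20x-4)+\psi(20x-16)$ and $\Psi(z)=\prod_i\psi(4z_i)$. Fix smooth functions $\xi,\zeta,\chi$ with values in $[0,1]$ such that:
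\begin{itemize}
\item $\xi=1$ on $[0.2,0.8]$, $\xi=0$ outside $[0.15,0.85]$, and $\xi$ is monotone on the remaining intervals;
\item $\zeta=1$ on $[-2,2]$, $\zeta=0$ outside $[-3,3]$, and $\zeta$ is monotone on the remaining intervals;
\item $\chi=1$ on $[0.3,0.4]\cup[0.6,0.7]$, and $\chi=0$ outside $[0.27,0.43]\cup[0.57,0.73]$.
\end{itemize}
For small $\ell$ put
\begin{equation}\label{eq::base}
g(x,z)=\varphi(x)\Psi(z)+\ell^3\xi(x)\prod_{i=1}^{s-1}\Bigl[\chi_i(x)\psi(z_i/\ell)+(1-\chi_i(x))\psi(4z_i)\Bigr],
\end{equation}
where $\chi_i=\chi$ unless stated otherwise. This consists of two bumps, joined by thin tubes to a central plateau of height $\ell^3$. Its derivatives up to order three are bounded uniformly in $\ell$. Its integral lies between two constants, so normalization affects only constants. Also $z_i\,\partial g/\partial z_i\leq0$ and $g(x,0)=\varphi(x)+\ell^3\xi(x)$.

\medskip\noindent{\bf Making a Cluster.}
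Call a smooth function $g_0\geq0$ a {\em ridge} with peak $x^*$ if $z_i\,\partial g_0/\partial z_i\leq0$ for all $i$, and $g_0(\cdot,0)$ is nondecreasing to the left of $x^*$ and nonincreasing to the right. Suppose that $g_0$ vanishes outside
$$
O=\{x_1<x<x_2,\ |z_i|<W_i(x)\mbox{ for all }i\},
$$
where the $W_i$ are smooth and positive and $x_1<x^*<x_2$. Let $\theta\geq0$ be smooth and positive exactly on $(x_1,x_2)$, with a single critical point there, a non-degenerate maximum at $x^*$. The {\em completion} of $g_0$ on $O$ is
$$
g_0(x,z)+\eta\,\theta(x)\prod_i\psi(z_i/W_i(x)),\qquad\eta>0.
$$
It is positive exactly on $O$. There its $z_i$-derivative vanishes only at $z_i=0$, and on the axis $z=0$ its $x$-derivative vanishes only at $x^*$. At $(x^*,0)$ the Hessian of $g_0$ is negative semidefinite and that of the added term is negative definite. So $O$ is a single cluster with no other critical point.

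All derivatives of the added term vanish on $\partial O$. For $\eta$ small enough, depending on $n$, that term is at most ${\rm dist}(\cdot,O^c)^\beta$ and has $C^3$ norm at most 1. It is therefore harmless in (A1) and (A5). The clusters do not depend on $\eta$, and the law of the sample converges in total variation as $\eta\to0$. We may thus compute all probabilities at $\eta=0$. The modes will always be the tops of the two bumps, so (A2) holds.

\medskip\noindent{\bf Reduction to Testing.}
Call an observation {\em left} if $x<0.25$ and {\em central} if $0.45<x<0.55$. Let $n_1$ and $n_2$ be their numbers. We will build two finite families of distributions. Left and central points lie in different clusters in the first family, and in the same cluster in the second. Let $H_1,H_2$ be the uniform mixtures of the corresponding laws of the sample.

Whatever an estimator says about a left-central pair is wrong for one of the two families. Hence
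$$
2{\cal R}\geq\binom n2^{-1}\int n_1n_2\;d(H_1\wedge H_2).
$$
In each case below $n\ell^3\to\infty$, so $n_1n_2\geq cn^2\ell^3$ with $H_1$-probability at least $3/4$. Consequently,
\begin{equation}\label{eq::lecam}
{\rm TV}(H_1,H_2)\leq1/2\quad\Longrightarrow\quad{\cal R}\geq c\ell^3.
\end{equation}

\medskip\noindent{\bf Proof of Part 1.}
Let $m=c_0\log n/n$, $\ell=m^{\rho(\beta,s)/3}$ and $\delta=m/\ell^{s+2}$. By (\ref{eq::rho}),
$$
\delta=m^{1/\max\{\beta,s+3\}},\qquad\ell\leq\delta,\qquad\ell^{s+2}\leq\delta^{\beta-1}.
$$
Cut a tube at $x_0$ by multiplying $g$ by $1-\zeta((x-x_0)/\delta)$. Since $\ell\leq\delta$, the derivatives up to order three stay bounded. The two pieces are ridges with peaks $0.2$ and $0.8$. Complete them on the two open boxes into which $\{x=x_0\}$ divides the cube, and normalize.

The support of $g$ is at distance at least $0.15$ from the faces of the cube. The cut function gives the slab $|x-x_0|\leq t$ mass zero if $t\leq\delta$. If $\delta<t\leq0.01$, the mass is at most $C\ell^{s+2}t\leq Ct^\beta$. So the margin condition holds.

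For the first family, let $x_0$ range over $J\geq c/\delta$ points of $[0.33,0.37]$ spaced $7\delta$ apart. For the second, use their reflections in $[0.63,0.67]$. Let $P_0$ correspond to the normalized uncut $g$. The likelihood ratio of the cut at $x_0$ is
$$
\Lambda_{x_0}=\frac{1-\zeta((x-x_0)/\delta)}{1-m'},
$$
where the removed mass $m'\leq Cm$ does not depend on $x_0$. We have $\mathbb{E}_0\Lambda_{x_0}^2\leq(1-m')^{-1}$. Distinct cuts are disjoint, so $\mathbb{E}_0\Lambda_{x_0}\Lambda_{x_0'}=(1-2m')/(1-m')^2\leq1$. Therefore, for $i=1,2$,
$$
\chi^2(H_i,P_0^n)\leq\frac{(1-m')^{-n}}{J}\leq C\delta\,n^{2Cc_0}.
$$
This tends to 0 if $c_0$ is small. Now (\ref{eq::lecam}) gives ${\cal R}\geq c\,m^{\rho(\beta,s)}$. $\Box$

\medskip
For the remark after Theorem \ref{thm::lower}, take instead $s\geq2$, $\delta=0.001$, $\ell^{s+2}=c_0/n$ and one cut in each family. Then ${\rm TV}(H_1,H_2)\leq2nm'\leq1/2$, so the risk is at least $cn^{-3/(s+2)}$. Only the $\eta$-term puts mass within $\delta$ of the boundaries. For any $\beta$, even one depending on $n$, a small enough $\eta$ makes the margin mass at most $t^\beta$ for all $t\leq\delta$.

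\medskip\noindent{\bf Proof of Part 2.}
For $x_0\in\{0.35,0.65\}$, let $\theta\geq0$ be smooth and positive exactly on $(0,1)$. Let its only critical points there be non-degenerate maxima at $0.2$ and $0.8$ and a non-degenerate minimum at $x_0$. Take $f\propto(\varphi+\xi+\eta\theta)(x)\Psi(z)$. The derivatives of $\varphi+\xi$ and $\theta$ never have opposite signs. So $f$ has exactly three critical points in $\{f>0\}$, all non-degenerate, and its clusters are two open boxes separated by $\{x=x_0\}$. As $f$ is bounded, the margin condition holds with $\beta=1$. The two laws merge as $\eta\to0$, and (\ref{eq::lecam}) applies with $\ell=1$. $\Box$

\medskip\noindent{\bf Imposing (A4).}
In parts 1 and 2 the set $S$ was fixed. Shift the coordinates back to $[0,1]^s$ and shrink each $f$ to $[0,\frac12]^s$. Then mix it, with equal weights, with a fixed product of rescaled copies of $\psi$ supported on $[\frac34,1]^s$. The arguments above change only by constants. Each relevant marginal now has mass $\frac12,0,\frac12$ on the intervals $[0,\frac12],[\frac12,\frac34],[\frac34,1]$. For a unimodal distribution function, the average slope on the middle interval is at least the smaller of the other two. If it is within distance $e$ of our marginal, then $8e\geq\min\{1-4e,2-8e\}$. So the dip is at least $1/12$, and (A4) holds when $\log(2nd)\leq n/300$.

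\medskip\noindent{\bf Proof of Part 3.}
By part 1 we may assume that $\log d\geq(\log n)^2$. Let $\ell^{s+3}=c_0\log d/(n\log n)$, and write $w=z_{s-1}$. We break a tube in a way that can be seen only through $w$. In (\ref{eq::base}) take
$$
\chi_{s-1}(x)=\zeta\Bigl(\frac{x-0.35}{3\ell}\Bigr)+\zeta\Bigl(\frac{x-0.65}{3\ell}\Bigr).
$$
The tubes are now thin in $w$ only over a length $O(\ell)$.

Let $x_0=0.35$ for the first family and $x_0=0.65$ for the second. Let $\omega$ be smooth and nonincreasing, equal to 1 on $(-\infty,-1]$ and to 0 on $[1,\infty)$. Split $g$ into the ridges $g_-=\omega((x-x_0)/\ell)\,g$ and $g_+=g-g_-$. Complete them on the sets $O_-$ and $O_+$ with $x$-ranges $(0,x_0+2\ell)$ and $(x_0-2\ell,1)$. For both sets, take $W_i=1/2$ for $i<s-1$. Let $W_{s-1}$ take values in $[2\ell,1/2]$, with $W_{s-1}=2\ell$ for $|x-x_0|\leq3\ell$ and $W_{s-1}=1/2$ for $|x-x_0|\geq4\ell$. The support of $g_\pm$ is then at distance at least $\ell$ from $O_\pm^c$.

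Now move the completed left piece by the shear $w\mapsto w+5\ell\,\zeta((x-x_0)/\ell)$. This is a volume-preserving diffeomorphism, bi-Lipschitz uniformly in $\ell$, and equal to the identity near the mode. The moved piece still has a single critical point in its positivity set. Where the two $x$-ranges overlap, the left piece has $w\in(3\ell,7\ell)$ and the right piece has $|w|<2\ell$. So the normalized sum has exactly these two disjoint pieces as clusters. At $\eta=0$, each differentiation of the low part costs at most a factor $C/\ell$, so (A1) holds.

The cluster boundaries lie in the faces of the cube and in the slab $|x-x_0|\leq4\ell$. At $\eta=0$, the mass within $t$ of them is zero for $t<c\ell$. For $c\ell\leq t\leq0.01$ it is at most $C\ell^{s+1}t\leq Ct^{s+2}\leq Ct^\beta$. So the margin condition holds.

Place $(x,z_1,\ldots,z_{s-2})$ in the first $s-1$ features. Within each family, let $w$ occupy any one of the other $d'=d-s+1$ positions. View (\ref{eq::base}) as a mixture, and {\em mark} an observation if it comes from the term containing $\chi_{s-1}(x)\psi(w/\ell)$. This has probability at most $C\ell^{s+3}$. The shear moves only marked observations, and only in $w$. The joint law of the marks and the first $s-1$ features is thus the same for all members of both families.

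Condition on these variables, and let $J$ be the number of marks. An unmarked $w$ has density $q$, and a marked $w$ has density at most $Cq/\ell$. Compare with the law under which all entries of the last $d'$ features are iid from $q$. Under that law, the likelihood ratios of the $d'$ positions are independent, have mean 1, and are at most $(C/\ell)^J$. The conditional $\chi^2$ divergence of either mixture is therefore at most $(C/\ell)^J/d'$.

By Markov's inequality, $J\leq10Cc_0\log d/\log n$ with probability at least $0.9$. Also $C/\ell\leq n$ for large $n$. For small $c_0$, the divergence on this event is at most $\sqrt d/d'\to0$. Hence ${\rm TV}(H_1,H_2)\leq0.1+o(1)$, and (\ref{eq::lecam}) gives
$$
{\cal R}\geq c\left(\frac{\log d}{n\log n}\right)^{3/(s+3)}.\qquad\Box
$$

\end{document}
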